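# Entrywise Matrix Estimation Without a Condition Number: Minimax Rates for Adaptive and Non-Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating every entry of a low-rank matrix from a few noisy queries is a basic step in low-rank reinforcement learning and bandits. The standard sample complexity bounds for this task grow polynomially with the condition number, and it has been asked whether this is necessary. We determine the minimax sample complexity, up to logarithmic factors, for large $n\times n$ matrices of rank $d$ and coherence $\mu$ whose nonzero singular values are at least $\lambda n$. With noise level $\sigma$ and entrywise accuracy $\varepsilon$, it is

$$\frac{n\sigma^2}{\varepsilon^2}\Big(d+\sqrt d\,\min\{\varepsilon/\lambda,\ \mu d\}\Big).$$

The largest singular value plays no role. With no spectral assumption ($\lambda=0$), the rate is $\mu d^{3/2}n\sigma^2/\varepsilon^2$, so the optimal exponent of the rank is $3/2$. For non-adaptive queries the term $d$ becomes $\mu d$, and uniform sampling can be strictly worse still. Our algorithms run in polynomial time. The adaptive one also handles unequal noise levels at the minimax cost, making the error of each entry proportional to that entry's own noise level.

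## 1 Introduction

Many decision-making methods estimate a low-rank matrix and then act on its individual entries. Examples include value iteration and policy iteration with low-rank action values (Shah et al., 2020; Sam et al., 2023; Stojanovic et al., 2024). A small Frobenius error is not enough for these methods, because one wrong entry can determine the action. In return, the learner may often choose which entries to sample.

The entrywise guarantees in this literature are linear in $n$, but they carry polynomial factors of the condition number $\kappa$. These factors are restrictive, since a matrix that is close to having smaller rank has a huge condition number. Stojanovic et al. (2024) left open whether the dependence on $\kappa$ can be avoided. We study the quantitative form of their question: *How many noisy queries does entrywise estimation require when the spectrum is unrestricted?*

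The answer has a positive and a negative part. In Section 4, we show that a truncated skeleton estimator needs only $\widetilde O(\mu d^{3/2}n\sigma^2/\varepsilon^2)$ queries for every incoherent matrix, once $n$ is large. In Section 6, we show that no adaptive algorithm improves on this. Thus the condition number can be removed, but the parameter-counting rate $dn\sigma^2/\varepsilon^2$ is then missed by a factor $\mu\sqrt d$.

In Section 5, we recover the parameter-counting rate whenever $\lambda\ge\varepsilon/\sqrt d$ and obtain the optimal rate for all smaller $\lambda$. The algorithm corrects a skeleton estimate using a noise-weighted optimal design on an estimated tangent space. It samples two independent skeletons, the second with probabilities determined by the design. This keeps the linearization error from being amplified by the dimension of the tangent space.

## 2 Related Work

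**Table 1.** Queries for entrywise accuracy $\varepsilon$, in units of $n\sigma^2/\varepsilon^2$, for large $n$ and up to logarithms. Here $\Gamma=\min\{\varepsilon/\lambda,\mu d\}$, and $\alpha=n\|M\|_{\max}/\|M\|_F$ is the spikiness.

| Result | Sampling | Complexity |
|---|---|---|
| Chen et al. (2020) | uniform | $\mathrm{poly}(\mu,d,\kappa)$, for strong signals |
| Sam et al. (2023) | non-adaptive | $\mathrm{poly}(\mu,d,\kappa)$ |
| Stojanovic et al. (2024) | adaptive | $\kappa^4\alpha^2$, rank and horizon factors omitted |
| **This work, lower bound** | uniform | $\mu d+\Gamma^2$ |
| **This work, matching bounds** | non-adaptive | $\mu d+\sqrt d\,\Gamma$ |
| **This work, matching bounds** | adaptive | $d+\sqrt d\,\Gamma$ |

**Entrywise Estimation.** The closest work is Stojanovic et al. (2024), who sample anchor rows and columns by estimated leverage scores. Their assumptions imply ours with $\mu\le\alpha^2\kappa^2$. Their algorithm is parameter-free, whereas ours takes $d,\mu,\lambda$ as inputs. Bounded spikiness alone cannot give a bound free of $\kappa$, because a large constant matrix can hide a change in a single entry. Our correction step builds on the debiasing of Chen et al. (2019) and the sample splitting of Xia and Yuan (2021), both developed for uniform sampling.

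**Skeletons and Adaptive Completion.** Skeleton approximations with a truncated inverse are due to Goreinov et al. (1997). Chiu and Demanet (2013) analyzed random skeletons in spectral norm. Krishnamurthy and Singh (2013) and Balcan and Zhang (2016) used adaptivity to weaken incoherence assumptions, and Hardt and Wootters (2014) reduced the dependence on $\kappa$ to a logarithm under uniform sampling. These works concern exact recovery or other error norms, and they do not identify the entrywise statistical rate.

**Optimal Design.** Kitamura et al. (2023) applied the theorem of Kiefer and Wolfowitz (1960) to features divided by a weight function. This makes the extrapolation error at each point proportional to its weight. Lemma 3.1 is a finite version of their weighted theorem, proved by the exchange argument for volumetric spanners (Bhaskara et al., 2023). Their features are known, while ours must be estimated.

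## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letters $C,c$ denote positive absolute constants that may change between lines. The algorithms use a sufficiently large absolute constant $C_0$ and a sufficiently small one $c_0$. Let $L=\log(en/\delta)$. The notation $\widetilde O$ hides only powers of $L$.

### 3.1 Matrix Class and Query Model

Let $\mu\ge1$, $\rho:=\mu d\le n$ and $\lambda\ge0$. The class $\mathcal M$ consists of the $n\times n$ matrices of rank $r\le d$ of the form

$$M=A\Lambda B^\top,\qquad A^\top A=B^\top B=nI_r .$$

Here $\Lambda$ is diagonal with positive entries that are at least $\lambda$, and the rows of $A,B$ satisfy $\|a_i\|^2,\|b_j\|^2\le\rho$. There is no upper bound on $\Lambda$.

A query at an entry $e=(i,j)$ returns $M_e$ plus independent, centered, $\sigma_e$-sub-Gaussian noise. The *noise profile* $(\sigma_e)$ is known and satisfies $0<\sigma_0\le\sigma_e\le\sigma$. For $\eta\in(0,1]$, an estimate is *$\eta$-accurate* if

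$$|\widehat M_e-M_e|\le\eta\sigma_e\quad\text{for every }e.$$

We set

$$\varepsilon:=\eta\sigma_0,\qquad \bar\lambda:=\max\{\lambda,\varepsilon/\rho\}.$$

For the constant profile $\sigma_0=\sigma$, the goal is simply $\|\widehat M-M\|_{\max}\le\varepsilon$. An algorithm is *non-adaptive* if its queries do not depend on the responses. Its sample complexity is its maximum number of queries.

### 3.2 Weighted and Sparse Designs

Both lemmas below are proved in Appendix B.

**Lemma 3.1 (Weighted design).** Let $(\psi_e)$ be a finite family in $\mathbb R^p$ with weights $\sigma_e>0$. One can compute in polynomial time a set $\mathcal C$ of at most $2p$ indices, and coefficients $w_{e,e'}$, such that every $e$ satisfies

$$\psi_e=\sum_{e'\in\mathcal C}w_{e,e'}\psi_{e'},\qquad \sum_{e'\in\mathcal C}w_{e,e'}^2\sigma_{e'}^2\le2\sigma_e^2 .$$

**Lemma 3.2 (Sparse design).** Let $P\in\mathbb R^{m\times q}$ have orthonormal columns. One can compute in polynomial time a diagonal $D\succeq0$ with at most $9(q+1)$ nonzero entries such that $\operatorname{tr}D\le4m$ and $P^\top DP\succeq I$.

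## 4 Skeleton Estimation with an Arbitrary Spectrum

### 4.1 Truncated Skeleton Algorithm

The following routine is used by both of our estimators. It takes a noise target $s>0$ and weights $\omega_i,\omega'_j\ge1$ with $\sum_i\omega_i\le5n$ and $\sum_j\omega'_j\le5n$. It has a *plain* mode and a *sparse* mode. The sparse mode is used only when $\bar\lambda=\lambda$.

**Algorithm 1: `Skeleton`$(\omega,\omega',s,\text{mode})$**

Set

$$m=\lceil C_0\rho L\rceil,\quad\theta=\frac{\bar\lambda}{100},\quad\tau=\frac{\theta}{32m},\quad k=\frac{\sigma^2}{s^2},\quad k_0=nk+\frac{C_0d^3L^2\sigma^2}{\theta^2}.$$

1. Draw rows $I_1,\dots,I_m$ independently with probabilities proportional to $\omega$. Draw columns $J_1,\dots,J_m$ likewise from $\omega'$. Write $W=M_{IJ}/m$.
2. Estimate $W$ by $\widehat W$, using $\lceil C_0\sigma^2/(m\tau^2)\rceil$ queries per position. Let $P\Sigma Q^\top$ be the part of its singular value decomposition with singular values above $\theta$, keeping at most $d$ of them. Let $q$ be the number kept.
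3. In plain mode, let $D$ and $D'$ be identity matrices. In sparse mode, obtain them from Lemma 3.2 applied to $P$ and $Q$. Put $\widetilde P=DP(P^\top DP)^{-1}$ and $\widetilde Q=D'Q(Q^\top D'Q)^{-1}$. Define the unknown quantities
$$f_i=\widetilde Q^\top M_{iJ}^\top/\sqrt m,\qquad g_j=\widetilde P^\top M_{Ij}/\sqrt m,\qquad Z=\widetilde P^\top W\widetilde Q .$$
4. Form $\hat f_i,\hat g_j,\widehat Z$ by substituting sample means in these formulas, using:
   - $\lceil k\omega_iD'_{ll}/m\rceil$ queries at $(i,J_l)$;
   - $\lceil k\omega'_jD_{ll}/m\rceil$ queries at $(I_l,j)$;
   - $\lceil k_0D_{ll}D'_{l'l'}/m^2\rceil$ queries at $(I_l,J_{l'})$.
5. Return $(\hat f_i)$, $(\hat g_j)$ and $\widetilde M_{ij}=\hat f_i^\top\widehat Z^{-1}\hat g_j$.

Every sample mean uses fresh queries, even when indices repeat. If $q=0$ or $\widehat Z$ is singular, we set $\widetilde M=0$. Summing the counts shows that the number of queries is

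$$\widetilde O\Big(\frac{n\sigma^2}{s^2}+n\,n_0+\frac{\rho^3\sigma^2}{\bar\lambda^2}+\rho^2\Big),\tag{1}$$

where $n_0=\rho$ in plain mode and $n_0=d$ in sparse mode.

### 4.2 Error of Linear Functionals

Let $M^\circ_{ij}=f_i^\top Z^{-1}g_j$ be the noiseless skeleton. Put $x_i=Z^{-\top}f_i$ and $y_j=Z^{-1}g_j$. The next two lemmas, proved in Appendix C, do not involve the largest singular value of $M$.

**Lemma 4.1 (Stability).** With probability at least $1-\delta/8$ over Steps 1–3, the following hold for all $v\in\mathbb R^n$.

1. The singular values of $Z$ are at least $3\theta/4$.
2. We have $\|\sum_iv_ix_i\|\le7\|\sum_iv_ia_i\|$ and $\|\sum_jv_jy_j\|\le7\|\sum_jv_jb_j\|$. Also, $\sum_i\omega_ix_ix_i^\top\preceq40nI$.
3. $\|M-M^\circ\|_{\max}\le\varepsilon/2$.
4. If $\bar\lambda=\lambda$, then $M^\circ=M$, and
$$\Big\|\sum_iv_ia_i\Big\|\le\frac7\lambda\Big\|\sum_iv_if_i\Big\|,\qquad\Big\|\sum_jv_jb_j\Big\|\le\frac7\lambda\Big\|\sum_jv_jg_j\Big\|.$$

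For $z\in\mathbb R^{n\times n}$, define

$$\mathcal N(z)^2=\sum_i\frac1{\omega_i}\Big\|\sum_jz_{ij}b_j\Big\|^2+\sum_j\frac1{\omega'_j}\Big\|\sum_iz_{ij}a_i\Big\|^2 .$$

This vanishes exactly when $z$ is orthogonal to the tangent space of the rank-$r$ matrices at $M$.

**Lemma 4.2 (Functional bound).** Condition on an outcome of Steps 1–3 satisfying Lemma 4.1. For each fixed $z$, with probability at least $1-\delta/(4n^2)$,

$$|\langle z,\widetilde M-M^\circ\rangle|\le C\sqrt L\,s\,\mathcal N(z)+CL\frac{\sqrt d\,s^2}{\bar\lambda}\|z\|_F .\tag{2}$$

### 4.3 Sample Complexity of the Skeleton

The exponent $3/2$ comes from two competing errors. Truncating at level $\theta$ biases an entry by about $\rho\theta$. Multiplying the noise in $\hat f_i$ by the noise in $\hat g_j$ contributes about $\sqrt d\,s^2/\theta$. When $\lambda=0$, keeping both below $\varepsilon$ calls for $s^{-2}\approx\rho\sqrt d/\varepsilon^2$.

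**Theorem 4.3 (Non-adaptive upper bound).** Run `Skeleton` in plain mode with unit weights and

$$s^2=\frac{c_0}{L}\min\Big\{\frac{\varepsilon^2}{\rho},\frac{\varepsilon\bar\lambda}{\sqrt d}\Big\}.$$

The queries are non-adaptive. For every $M\in\mathcal M$, we have $\|\widetilde M-M\|_{\max}\le\varepsilon$ with probability at least $1-\delta$. The sample complexity is

$$\widetilde O\Big(\frac{n\rho\sigma^2}{\varepsilon^2}+\frac{n\sqrt d\,\sigma^2}{\varepsilon\bar\lambda}+\frac{\rho^3\sigma^2}{\bar\lambda^2}\Big).$$

The proof is in Appendix D. The first term pays for the largest leverage and the largest noise level, even when the signal is strong. Adaptivity removes both costs from this term.

## 5 Noise-Weighted Correction

### 5.1 A Design on the Estimated Tangent Space

Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$. Given a first skeleton, define

$$\psi_{(i,j)}=(\mathbf e_i\otimes\hat g_j,\ \mathbf e_j\otimes\hat f_i)\in\mathbb R^{2nq}.\tag{3}$$

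Lemma 3.1 expresses each $\psi_e$ through at most $4nd$ design entries. The coefficients define a matrix $z^e$ orthogonal to the estimated tangent space, which makes $\mathcal N(z^e)$ small. Rows with many design entries accumulate more feature error, so the second skeleton gives them larger weights.

### 5.2 The Complete Algorithm

**Algorithm 2: `CorrectedSkeleton`**

If $\lambda<\varepsilon/\rho$, return the estimate of Theorem 4.3. Otherwise set $s^2=c_0\varepsilon\lambda/(\sqrt d\,L)$ and proceed as follows.

1. Run `Skeleton`$(\mathbf 1,\mathbf 1,s,\text{sparse})$ and form the features (3).
2. Apply Lemma 3.1 with the noise profile as weights, obtaining $\mathcal C$ and $w$. Let $\deg_i$ and $\deg'_j$ count the elements of $\mathcal C$ in row $i$ and column $j$.
3. Put $\omega_i=1+\deg_i/d$ and $\omega'_j=1+\deg'_j/d$. Obtain $\widetilde M$ from a fresh run of `Skeleton`$(\omega,\omega',s,\text{sparse})$.
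4. For $e'\in\mathcal C$, let $Y_{e'}$ be the mean of $\lceil C_0L/\eta^2\rceil$ fresh queries. Return
$$\widehat M_e=\widetilde M_e+\sum_{e'\in\mathcal C}w_{e,e'}\big(Y_{e'}-\widetilde M_{e'}\big).$$

Since $|\mathcal C|\le4nd$, each family of weights in Step 3 sums to at most $5n$.

**Theorem 5.1 (Adaptive upper bound).** For every $M\in\mathcal M$ and every noise profile, Algorithm 2 is $\eta$-accurate with probability at least $1-\delta$. Its sample complexity is

$$\widetilde O\Big(\frac{nd}{\eta^2}+\frac{n\sqrt d\,\sigma^2}{\varepsilon\bar\lambda}+\frac{\rho^3\sigma^2}{\bar\lambda^2}+\rho^2\Big).$$

The proof is in Appendix D. Apart from averaging the responses, the algorithm uses $\mathrm{poly}(n,L)$ standard linear algebra operations.

## 6 Lower Bounds and Minimax Rates

**Theorem 6.1 (Lower bounds).** There are absolute constants $C_1,c>0$ for which the following holds. Let $d\ge3$ and $C_1(d+\log n)\le\rho\le n$, and let the noise at $e$ be $N(0,\sigma_e^2)$. Suppose an algorithm makes at most $N$ queries and is $\eta$-accurate with probability at least $0.9$ for every $M\in\mathcal M$.

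**(a)** For every noise profile, $N\ge c\,nd/\eta^2$.

**(b)** If the profile is constant and the algorithm is non-adaptive, then $N\ge c\,n\rho/\eta^2$.

**(c)** If the profile equals $\sigma_0$ on the upper-left $\lfloor n/2\rfloor\times\lfloor n/2\rfloor$ block and $\sigma$ elsewhere, then
$$N\ge c\min\Big\{\frac{n^2}{\eta^2},\ \frac{n\sqrt d\,\sigma^2}{\varepsilon\bar\lambda\log n}\Big\}.$$

**(d)** If the profile is constant, $n\ge\rho^2$, and the queries are independent and uniform, then $N\ge c\,n\sigma^2/\bar\lambda^2$.

The proof is in Appendix E. Part (c) is the main step. It hides the same weak vector in one row and one column, which changes their common entry by $3\varepsilon$. An additional random low-rank component makes it useless to concentrate queries on a few entries of a row. Detecting the weak vector is then as hard as testing a Gaussian mean in dimension of order $d$, which costs a factor $\sqrt d$.

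**Corollary 6.2 (Minimax rates).** Let $d\ge3$, $\rho\ge C_1(d+\log n)$, $n\ge\rho^4$ and $\delta=0.1$. Put $\Gamma=\varepsilon/\bar\lambda=\min\{\varepsilon/\lambda,\mu d\}$. For constant noise, the minimax sample complexities are

$$N_{\text{adaptive}}=\widetilde\Theta\Big(\frac{n\sigma^2}{\varepsilon^2}\big(d+\sqrt d\,\Gamma\big)\Big),\qquad N_{\text{non-adaptive}}=\widetilde\Theta\Big(\frac{n\sigma^2}{\varepsilon^2}\big(\mu d+\sqrt d\,\Gamma\big)\Big).$$

For the worst profile with values in $[\sigma_0,\sigma]$, the adaptive sample complexity is

$$\widetilde\Theta\Big(\frac n{\eta^2}\min\Big\{n,\ d+\frac{\sigma^2}{\sigma_0^2}\sqrt d\,\Gamma\Big\}\Big).$$

*Proof.* Since $\bar\lambda\ge\varepsilon/\rho$ and $n\ge\rho^4$, we have $\rho^3\sigma^2/\bar\lambda^2\le n\sigma^2/(\varepsilon\bar\lambda)$, $\rho^2\le n$ and $\sqrt d\,\Gamma\le n$. Sampling every entry separately costs $\widetilde O(n^2/\eta^2)$. Combine these facts with Theorems 4.3, 5.1 and 6.1(a)–(c). ∎

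The condition $\rho\gtrsim d+\log n$ only asks the class to allow the coherence of a typical random subspace. The upper bounds do not need it.

## 7 Conclusion

We characterized the cost of entrywise low-rank estimation in terms of rank, coherence, smallest singular value and the range of noise levels. No bound on the condition number is needed. With an unrestricted spectrum, the optimal cost per row is $\mu d^{3/2}\sigma^2/\varepsilon^2$, while uniform sampling requires at least order $\mu^2d^2\sigma^2/\varepsilon^2$. Our bounds match up to logarithms for square matrices with $n\ge(\mu d)^4$. The sharp rates for smaller or very rectangular matrices, and a matching upper bound for uniform sampling, remain open.

## Appendix A. Tools from Probability Theory

A random matrix $X$ is *$s$-sub-Gaussian* if $\mathbb E e^{\langle H,X\rangle}\le e^{s^2\|H\|_F^2/2}$ for all $H$. Vectors and scalars are special cases.

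**Fact A.1** (net argument; see Vershynin, 2012). If $X\in\mathbb R^{u\times u'}$ is $s$-sub-Gaussian, then $\|X\|\le Cs\sqrt{u+u'+t}$ with probability at least $1-e^{-t}$.

**Fact A.2** (Tropp, 2012). Let $X_l$ be independent $r\times r$ matrices with $0\preceq X_l\preceq RI$ and $\sum_l\mathbb EX_l=mI$. Then $\sum_lX_l\succeq(m/2)I$ with probability at least $1-re^{-m/(8R)}$.

**Fact A.3** (see Vershynin, 2012). Let $u\ge u'$. With probability at least $1-2e^{-t^2/2}$, all $u'$ singular values of a standard Gaussian $u\times u'$ matrix lie within $\sqrt{u'}+t$ of $\sqrt u$.

**Fact A.4** (Abbe and Boix-Adserà, 2020). Give the vertices of a finite graph independent uniform signs $X_v$. On each edge $uv$, independently observe $X_uX_v$ through a symmetric channel, with output $Y_{uv}$. Retain each edge independently with probability $\mathbb E[(\mathbb E[X_uX_v\mid Y_{uv}])^2]$. Then, for any vertices $a,b$, the quantity $\mathbb E[(\mathbb E[X_aX_b\mid Y])^2]$ is at most the probability that retained edges connect $a$ and $b$.

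## Appendix B. Proofs of the Design Lemmas

**Proof of Lemma 3.1.** Put $v_e=\psi_e/\sigma_e$. After restricting to their span, assume these vectors span $\mathbb R^p$, with $p\ge1$. An index in $\mathcal C$ represents itself, so we may also assume there are more than $2p$ vectors.

For a set $\mathcal C$ of size $2p-1$, write $G=\sum_{e\in\mathcal C}v_ev_e^\top$. Start from a set containing the basis chosen by pivoted Gram–Schmidt, whose residual norms we call $r_1,\dots,r_p$. Exchange one element whenever this multiplies $\det G$ by more than $3/2$.

Initially $\det G\ge\prod_lr_l^2$. Every vector has $l$-th Gram–Schmidt coordinate at most $r_l$ in absolute value. Hadamard's inequality therefore gives $\det G\le(2p)^p\prod_lr_l^2$ throughout, so the process ends after $O(p\log 2p)$ exchanges.

At the end, take $e\notin\mathcal C$ and put $G_+=G+v_ev_e^\top$. Then

$$3p\det G\ge\sum_{e'\in\mathcal C\cup\{e\}}\det(G_+-v_{e'}v_{e'}^\top)=\det G_+\sum_{e'\in\mathcal C\cup\{e\}}(1-v_{e'}^\top G_+^{-1}v_{e'})=p\det G_+ .$$

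Since $\det G_+=(1+v_e^\top G^{-1}v_e)\det G$, we obtain $v_e^\top G^{-1}v_e\le2$. The coefficients $w_{e,e'}=(\sigma_e/\sigma_{e'})\,v_{e'}^\top G^{-1}v_e$ have both required properties. ∎

**Proof of Lemma 3.2.** Batson et al. (2012) prove the following. For vectors $v_l\in\mathbb R^p$, one can compute in polynomial time weights $D_{ll}\ge0$, at most $9p$ of them nonzero, with

$$\sum_lv_lv_l^\top\preceq\sum_lD_{ll}v_lv_l^\top\preceq4\sum_lv_lv_l^\top .$$

Apply this to the rows of $P$, each extended by the coordinate $m^{-1/2}$. The leading block gives $P^\top DP\succeq I$, and the last diagonal entry gives $\operatorname{tr}D\le4m$. ∎

## Appendix C. Analysis of the Skeleton

Let $D^+$ denote the pseudoinverse. In both modes,

$$P^\top\widetilde P=I,\qquad\widetilde P^\top D^+\widetilde P=(P^\top DP)^{-1}\preceq I,\qquad\|\widetilde P\|\le\|D\|^{1/2}\le2\sqrt m.\tag{4}$$

The same relations hold for $Q,\widetilde Q,D'$.

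### C.1 Proof of Lemma 4.1

**Step 1: The sampled rows and columns.** Each row has sampling probability $p_i\ge1/(5n)$. Hence $S_A:=\sum_ip_ia_ia_i^\top\succeq I/5$ and $a_i^\top S_A^{-1}a_i\le5\rho$.

Write $\bar A=A_I/\sqrt m$ and $\bar B=B_J/\sqrt m$. By Facts A.1 and A.2, with probability at least $1-\delta/8$,

$$\bar A^\top\bar A\succeq S_A/2\succeq I/10,\qquad\bar B^\top\bar B\succeq I/10,\qquad\|\widehat W-W\|\le\tau .$$

We work on this event. Put $T_A=\bar A(\bar A^\top\bar A)^{-1}$ and $T_B=\bar B(\bar B^\top\bar B)^{-1}$. Both have norm at most $\sqrt{10}$. Let $\alpha_i=T_Aa_i$ and $\beta_j=T_Bb_j$. Since $W=\bar A\Lambda\bar B^\top$,

$$M_{ij}=\alpha_i^\top W\beta_j,\qquad f_i=\widetilde Q^\top W^\top\alpha_i,\qquad g_j=\widetilde P^\top W\beta_j .$$

Moreover,

$$\sum_i\omega_i\alpha_i\alpha_i^\top\preceq5n\,T_AS_AT_A^\top\preceq10n\,T_A\bar A^\top\bar AT_A^\top\preceq10nI.\tag{5}$$

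Weyl's inequality and $\tau<\theta$ give $q\le r$. If $\bar\lambda=\lambda$, the nonzero singular values of $W$ are at least $\lambda/10=10\theta$. In that case $q=r$ and $\|W-P\Sigma Q^\top\|\le2\tau$.

**Step 2: Parts 1 and 2.** Let $E_1=W\widetilde Q-P\Sigma$ and $E_2=Z-\Sigma=\widetilde P^\top E_1$. In plain mode, $E_1=(W-\widehat W)Q$. In sparse mode, $E_1=(W-P\Sigma Q^\top)\widetilde Q$. By (4), in both modes

$$\|E_1\|,\|E_2\|\le8m\tau=\theta/4 .$$

This proves Part 1. Next, $W\widetilde QZ^{-1}=P+(E_1-PE_2)Z^{-1}$. This identity and its transposed counterpart give

$$\|W\widetilde QZ^{-1}\|\le2,\qquad\|Z^{-1}\widetilde P^\top W\|\le2.\tag{6}$$

We have $x_i=(W\widetilde QZ^{-1})^\top T_Aa_i$ and $y_j=Z^{-1}\widetilde P^\top WT_Bb_j$. Part 2 follows from (5), (6) and $2\sqrt{10}<7$.

**Step 3: Parts 3 and 4.** Put $\Pi=W\widetilde QZ^{-1}\widetilde P^\top$. Then

$$M_{ij}-M^\circ_{ij}=\alpha_i^\top(I-\Pi)W\beta_j,\qquad(I-\Pi)W\widetilde Q=0 .$$

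Suppose $\bar\lambda=\lambda$. Since $Z$ is invertible and $q=r$, the columns of $W\widetilde Q$ span the range of $W$. Thus $\Pi W=W$ and $M^\circ=M$. For $b=\sum_jv_jb_j$ and $g=\sum_jv_jg_j$,

$$\bar A\Lambda b=WT_Bb=\Pi WT_Bb=W\widetilde QZ^{-1}g .$$

By (6), $\lambda\|b\|/\sqrt{10}\le2\|g\|$. The bound for rows is symmetric, which proves Part 4.

Otherwise $\bar\lambda=\varepsilon/\rho$ and the mode is plain, so $\|\Pi\|\le2$. Then

$$\|(I-\Pi)W\|=\|(I-\Pi)W(I-QQ^\top)\|\le3(\theta+\tau)\le4\theta .$$

Since $\|\alpha_i\|\|\beta_j\|\le10\rho$, every entry of $M-M^\circ$ is at most $40\rho\theta=0.4\varepsilon$ in absolute value. This proves Part 3. ∎

### C.2 Proof of Lemma 4.2

Write $\xi_i=\hat f_i-f_i$, $\zeta_j=\hat g_j-g_j$ and $E=\widehat Z-Z$. These errors are mutually independent. By (4), for any vector $v$ the variance proxy of $v^\top\xi_i$ is at most

$$\sum_{l:D'_{ll}>0}\frac{\sigma^2(\widetilde Qv)_l^2}{k\omega_iD'_{ll}}\le\frac{s^2\|v\|^2}{\omega_i}.$$

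Thus $\xi_i$ is $s/\sqrt{\omega_i}$-sub-Gaussian. Likewise $\zeta_j$ is $s/\sqrt{\omega'_j}$-sub-Gaussian. Applying (4) on both sides shows that $E$ is $\sigma/\sqrt{k_0}$-sub-Gaussian.

We apply Fact A.1 with $t=CL$ at most $n+5$ times, so the total failure probability is at most $\delta/(4n^2)$. First,

$$\|E\|\le C\sigma\sqrt{dL/k_0}\le\theta/4 .$$

Hence $K=\widehat Z^{-1}$ satisfies $\|K\|\le2/\theta$. The matrices $KZ=I-KE$ and $ZK=I-EK$ have norm at most $2$. Since $ZKZ-Z=EKE-E$,

$$\widetilde M_{ij}-M^\circ_{ij}=\xi_i^\top KZy_j+x_i^\top ZK\zeta_j+\xi_i^\top K\zeta_j+x_i^\top(EKE-E)y_j .$$

We pair each term with $z$.

**The two linear terms.** Given $E$, the first has variance proxy at most

$$\sum_i\frac{4s^2}{\omega_i}\Big\|\sum_jz_{ij}y_j\Big\|^2\le Cs^2\mathcal N(z)^2$$

by Lemma 4.1(2). It is therefore at most $C\sqrt L\,s\,\mathcal N(z)$ in absolute value. The second is symmetric.

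**The product term.** Let $z_i$ be row $i$ of $z$. Fact A.1 gives $\|\sum_jz_{ij}\zeta_j\|\le Cs\sqrt{dL}\,\|z_i\|$ for all $i$. Given $E$ and $(\zeta_j)$, the term has variance proxy at most $Cs^4dL\|z\|_F^2/\theta^2$. It is therefore at most $CL\sqrt d\,s^2\|z\|_F/\theta$.

**The core term.** This term equals $\langle H,EKE-E\rangle$, where

$$H=\sum_i\big(\sqrt{\omega_i}\,x_i\big)\Big(\frac1{\sqrt{\omega_i}}\sum_jz_{ij}y_j\Big)^{\top}.$$

Lemma 4.1(2) gives $\|H\|_F\le C\sqrt n\,\mathcal N(z)$. Since $k_0\ge nk$,

$$|\langle H,E\rangle|\le C\sqrt L\,\sigma\|H\|_F/\sqrt{k_0}\le C\sqrt L\,s\,\mathcal N(z).$$

The AM–GM inequality gives $k_0\ge\sqrt n\,d^{3/2}L\sigma^2/(s\theta)$. Consequently,

$$|\langle H,EKE\rangle|\le\|H\|_F\,\frac{2\sqrt d\,\|E\|^2}{\theta}\le C\sqrt n\,\mathcal N(z)\,\frac{d^{3/2}L\sigma^2}{k_0\theta}\le Cs\,\mathcal N(z).$$

Adding the bounds proves (2). ∎

## Appendix D. Proofs of the Upper Bounds

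### D.1 Proof of Theorem 4.3

In plain mode, the query locations and counts are fixed before any response is seen. For $z=\mathbf e_i\mathbf e_j^\top$ we have $\mathcal N(z)^2\le2\rho$ and $\|z\|_F=1$. With the stated $s$, the right side of (2) is at most $C(\sqrt{c_0}+c_0)\varepsilon\le\varepsilon/2$. Lemma 4.1(3) and a union bound over the entries give the accuracy claim. The query count follows from (1), $\varepsilon\le\sigma$ and $\rho\le n$. ∎

### D.2 Proof of Theorem 5.1

If $\lambda<\varepsilon/\rho$, then $\rho/\varepsilon^2\le\sqrt d/(\varepsilon\bar\lambda)$ and $\varepsilon\le\eta\sigma_e$, so Theorem 4.3 gives the result. Assume now that $\bar\lambda=\lambda$. The query count follows from (1), $|\mathcal C|\le4nd$ and $\eta\le1$.

Let $\mathbf 1_e$ be the indicator matrix of entry $e$, and put

$$z^e=\sum_{e'\in\mathcal C}w_{e,e'}\mathbf 1_{e'}-\mathbf 1_e .$$

Lemma 3.1 gives $\|z^e\|_F\le3\sigma_e/\sigma_0$. The error decomposes as

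$$\widehat M_e-M_e=\sum_{e'\in\mathcal C}w_{e,e'}(Y_{e'}-M_{e'})-\langle z^e,\widetilde M-M\rangle.\tag{7}$$

**Step 1: Noise on the design.** Given the design, the first sum in (7) has variance proxy at most $2\eta^2\sigma_e^2/(C_0L)$. With probability at least $1-\delta/4$, it is at most $\eta\sigma_e/2$ in absolute value for all $e$.

**Step 2: Approximate orthogonality.** In this step, $f_i,g_j,\xi_i,\zeta_j$ belong to the first skeleton, and we assume that Lemma 4.1 holds for it. Because $z^e$ depends on its noise, we need a uniform bound.

For each $u\in[n]$ and each set of $u$ indices, apply Fact A.1 with $t=CuL$ to the matrix with the corresponding rows $\zeta_j^\top$. There are at most $n^u$ such sets. Do the same for $(\xi_i)$. With probability at least $1-\delta/4$, for all $u$, every $v\in\mathbb R^n$ with at most $u$ nonzero entries satisfies

$$\Big\|\sum_jv_j\zeta_j\Big\|,\ \Big\|\sum_iv_i\xi_i\Big\|\le Cs\sqrt{(d+u)L}\,\|v\|.\tag{8}$$

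The identity $\psi_e=\sum_{e'}w_{e,e'}\psi_{e'}$ says that

$$\sum_jz^e_{ij}\hat g_j=0\ \text{ for all }i,\qquad\sum_iz^e_{ij}\hat f_i=0\ \text{ for all }j .$$

Row $i$ of $z^e$ has at most $\deg_i+1$ nonzero entries, and $d+\deg_i+1\le2d\omega_i$. By Lemma 4.1(4) and (8),

$$\Big\|\sum_jz^e_{ij}b_j\Big\|\le\frac7\lambda\Big\|\sum_jz^e_{ij}g_j\Big\|=\frac7\lambda\Big\|\sum_jz^e_{ij}\zeta_j\Big\|\le\frac{Cs\sqrt{dL\omega_i}}{\lambda}\,\|z^e_i\|.$$

Columns are treated in the same way. With the weights of the second skeleton, we conclude that

$$\mathcal N(z^e)\le Cs\sqrt{dL}\,\|z^e\|_F/\lambda.\tag{9}$$

**Step 3: The second skeleton.** Condition on the first skeleton, so that the weights and the $n^2$ matrices $z^e$ are fixed. Apply Lemmas 4.1 and 4.2 to the second skeleton, for which $M^\circ=M$. By (9), for all $e$,

$$|\langle z^e,\widetilde M-M\rangle|\le CL\frac{\sqrt d\,s^2}{\lambda}\|z^e\|_F\le Cc_0\,\varepsilon\,\frac{\sigma_e}{\sigma_0}\le\frac{\eta\sigma_e}2 .$$

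Together with Step 1 and (7), this proves accuracy. The two uses of Lemma 4.1 fail with total probability at most $\delta/4$. Step 1, the bound (8), and the union of the uses of Lemma 4.2 each fail with probability at most $\delta/4$. ∎

## Appendix E. Proof of Theorem 6.1

Notation introduced in each subsection is local to it.

### E.1 Parts (a) and (b)

Partition $[n]$ into $d$ groups with sizes between $n/(2d)$ and $2n/d$. Let $G(j)$ be the group containing $j$. Fix an entry $(x,y)$ and $t\in[1,\sqrt{\mu/2}]$. Put $v_y=t$ and $v_j=1$ for $j\ne y$. Define

$$M^0_{ij}=Tv_j\,\mathbb 1\{G(i)=G(j)\},\qquad M^1_{ij}=M^0_{ij}+\frac{3\eta\sigma_{xy}}{t}\,v_j\,\mathbb 1\{i=x,\ j\in G(y)\}.$$

For large $T$, both row spaces are spanned by the restrictions of $v$ to the groups, so $\|b_j\|^2\le2dt^2\le\rho$. The column space of $M^0$ has $\|a_i\|^2\le2d<\rho$. As $T\to\infty$, the column space of $M^1$ converges to that of $M^0$, and all $d$ singular values of both matrices diverge. Thus both lie in $\mathcal M$ for one sufficiently large $T$, simultaneously for all $(x,y)$.

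The matrices differ by $3\eta\sigma_{xy}$ at $(x,y)$. The two transcript laws therefore have total variation distance at least $0.8$. Let $N_{xj}$ be the expected number of queries at $(x,j)$ under $M^0$. Pinsker's inequality and the chain rule for KL divergence give

$$\frac{9\eta^2}{2t^2}\sum_{j\in G(y)}N_{xj}\,v_j^2\,\frac{\sigma_{xy}^2}{\sigma_{xj}^2}\ge1.\tag{10}$$

For (a), take $t=1$, so that $M^0$ does not depend on $(x,y)$. For each row $x$ and each group, choose $y$ in that group minimizing $\sigma_{xy}$. Summing (10) over these $nd$ choices gives $N\ge2nd/(9\eta^2)$.

For (b), take $t^2=\mu/2$. The counts do not depend on the matrix. Averaging (10) over all $(x,y)$ gives

$$\frac{9\eta^2}2\Big(\frac{4N}{n\rho}+\frac N{n^2}\Big)\ge1 .$$

Since $\rho\le n$, this proves (b). ∎

### E.2 Part (c)

Let $h=\lfloor d/3\rfloor$, $p=\lfloor n/2\rfloor$, $O=[p]$ and $O'=[n]\setminus O$. Put $\ell=\lfloor c_1h/\log n\rfloor$ for a small absolute constant $c_1$.

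**Step 1: The instances.** Fix $F,G\in\mathbb R^{n\times h}$ whose rows in $O$ vanish and which have the following properties.

1. The matrix $[F\ G]$ has smallest singular value at least $\sqrt n/2$, and its squared row norms are at most $C(d+\log n)$.
2. For every $S\subseteq O'$ with $1\le|S|\le\ell$, all $|S|$ singular values of the row submatrices $F_S$ and $G_S$ lie in $[\sqrt h/2,2\sqrt h]$.

Standard Gaussian rows on $O'$ have both properties with positive probability. The first follows from Facts A.1 and A.3, since $n\ge C_1(d+\log n)$. When $\ell\ge1$, the second fails with probability at most $4(n+1)^\ell e^{-h/32}$, which is small for small $c_1$.

Let $U,V\in\mathbb R^{n\times h}$ be independent random matrices, standard Gaussian on the rows in $O$ and zero elsewhere. Put $\gamma=100\bar\lambda$ and $T=\max\{\gamma,\sigma\}$. For $(x,y)\in O^2$ and $\phi\in\mathbb R^h$, define

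$$M(\phi)=\gamma\,(F+\mathbf e_x\phi^\top)(F+\mathbf e_y\phi^\top)^\top+T\,(UG^\top+GV^\top).$$

Under the null hypothesis, $\phi=0$. Under the alternative, $\phi$ is uniform on $\{\pm\sqrt{3\varepsilon/(\gamma h)}\}^h$. The entry $(x,y)$ equals $0$ and $3\varepsilon$, respectively. In both cases $\|\phi\|^2\le0.03\rho\le n/16$.

With probability at least $0.99$, both $U$ and $V$ satisfy the bounds in property 1. The factors $[F+\mathbf e_x\phi^\top,\ U,\ G]$ and $[F+\mathbf e_y\phi^\top,\ G,\ V]$ then have smallest singular values at least $\sqrt n/4$. Hence $M(\phi)$ has rank $3h\le d$, and its nonzero singular values are at least $\gamma n/16\ge\lambda n$. Also,

$$\|a_i\|^2,\|b_j\|^2\le16\big(0.03\rho+C(d+\log n)\big)\le\rho$$

for large $C_1$. Thus $M(\phi)\in\mathcal M$ with probability at least $0.99$.

**Step 2: No query sequence concentrates information.** Take any list of at most $k$ indices from $O'$, allowing repetitions. Let $\mathbf F,\mathbf G$ stack the corresponding rows of $F,G$. We claim that, for every $\phi\in\mathbb R^h$,

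$$\min_{u\in\mathbb R^h}\big\{\|\mathbf F\phi-\mathbf Gu\|^2+\|u\|^2\big\}\le Ck\log n\,\|\phi\|^2.\tag{11}$$

This is immediate for an empty list, so assume $k\ge1$. If $\ell=0$, then $d\le C\log n$, and $u=0$ works by property 1.

Otherwise we use the block-sorting argument familiar from compressed sensing. Sort the distinct indices by decreasing multiplicity. Split them into blocks $S_1,S_2,\dots$ of size $\ell$, the last possibly smaller. Take $u=G_{S_1}^+F_{S_1}\phi$. By property 2, $\|u\|\le4\|\phi\|$, the residual vanishes on $S_1$, and every other block satisfies

$$\|F_{S_a}\phi-G_{S_a}u\|^2\le100h\|\phi\|^2 .$$

Each multiplicity in $S_{a+1}$ is at most the total multiplicity in $S_a$ divided by $\ell$. The left side of (11) is therefore at most $(100hk/\ell+16)\|\phi\|^2$. Since $h/\ell\le C\log n$, the claim follows.

**Step 3: Stopping the algorithm.** Put $k=100N/p$ and $k'=100N/p^2$. Stop the algorithm just before it would exceed any of these limits:

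- $k$ queries in $\{x\}\times O'$;
- $k$ queries in $O'\times\{y\}$;
- $k'$ queries at $(x,y)$.

These are the only entries that depend on $\phi$. The null law does not depend on $(x,y)$. By averaging and Markov's inequality, we can fix $(x,y)$ so that the null probability of stopping is at most $0.03$.

Consider the event that the algorithm is not stopped and $|\widehat M_{xy}|\le\varepsilon$. Its probability is at least $0.86$ under the null and at most $0.11$ under the alternative. Thus the stopped transcripts satisfy

$$\mathrm{TV}\ge3/4.\tag{12}$$

**Step 4: The likelihood ratio.** Enlarge the family by allowing any $\phi\in\mathbb R^h$ and replacing entry $(x,y)$ by a free parameter $t$. Write $\vartheta=(\phi,t)$, and let $\mathbb P_\vartheta$ be the law of the stopped transcript with $U,V$ integrated out. The transcript includes the algorithm's random seed.

Given the seed and $U,V$, its density is a product of Gaussian densities, with query locations determined by earlier responses. Row $x$ of $U$ affects only the responses in $\{x\}\times O'$. We integrate over this row while holding the transcript fixed. The result is the density of

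$$N\big(\gamma\mathbf F\phi,\ \sigma^2I+T^2\mathbf G\mathbf G^\top\big)$$

evaluated at those responses, where $\mathbf F,\mathbf G$ come from the realized queries. The same holds for row $y$ of $V$ and the responses in $O'\times\{y\}$. Consequently,

$$\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\exp\big(\vartheta^\top S-\tfrac12\vartheta^\top\mathcal I\vartheta\big)$$

for a vector $S$ and a matrix $\mathcal I\succeq0$ determined by the transcript. The responses in $\{x\}\times O'$ contribute to $\vartheta^\top\mathcal I\vartheta$ the amount

$$\gamma^2\phi^\top\mathbf F^\top(\sigma^2I+T^2\mathbf G\mathbf G^\top)^{-1}\mathbf F\phi=\gamma^2\min_u\Big\{\frac{\|\mathbf F\phi-\mathbf Gu\|^2}{\sigma^2}+\frac{\|u\|^2}{T^2}\Big\}.$$

The column contributes a term of the same form, and entry $(x,y)$ contributes at most $k't^2/\sigma_0^2$. By (11) and $T\ge\sigma$, every stopped transcript satisfies

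$$\mathcal I\preceq\bar{\mathcal I}:=\operatorname{diag}\big(\nu I_h,\ k'/\sigma_0^2\big),\qquad\nu:=Ck\gamma^2\log n/\sigma^2 .$$

**Step 5: The second moment.** Append one further observation with conditional law $N((\bar{\mathcal I}-\mathcal I)^{1/2}\vartheta,I)$. This cannot decrease total variation. The likelihood ratio becomes

$$R_\vartheta=\exp\big(\vartheta^\top S'-\tfrac12\vartheta^\top\bar{\mathcal I}\vartheta\big)$$

for some statistic $S'$, and $\bar{\mathcal I}$ is deterministic. Since $\mathbb E_0R_{\vartheta+\vartheta'}=1$, we have $\mathbb E_0[R_\vartheta R_{\vartheta'}]=\exp(\vartheta^\top\bar{\mathcal I}\vartheta')$.

We now apply the second moment method (Ingster and Suslina, 2003). Let $\phi,\phi'$ be independent draws from the alternative, for which $t=3\varepsilon$. Using $\cosh a\le e^{a^2/2}$,

$$1+\chi^2=e^{9\eta^2k'}\,\mathbb E\,e^{\nu\phi^\top\phi'}\le\exp\Big(9\eta^2k'+\frac{9\nu^2\varepsilon^2}{2\gamma^2h}\Big)\le\exp\bigg(\frac{CN\eta^2}{n^2}+C\Big(\frac{N\varepsilon\bar\lambda\log n}{n\sqrt d\,\sigma^2}\Big)^2\bigg).$$

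If (c) failed for a sufficiently small $c$, we would have $\chi^2\le1$. Then $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le\frac12$, contradicting (12). ∎

### E.3 Part (d)

Put $\gamma=4\bar\lambda$, $t^2=2\varepsilon/\gamma\le\rho/2$ and $w=(t,1,\dots,1)$. With independent uniform signs $u_i,v_j$, let

$$M_{ij}=\gamma\,w_iw_j\,u_iv_j .$$

Since $\|w\|^2\ge n/2$, this rank-one matrix has singular value at least $\lambda n$, and $\|a_i\|^2,\|b_j\|^2\le2\max\{1,t^2\}\le\rho$. Hence $M\in\mathcal M$. Because $M_{11}=2\varepsilon u_1v_1$, accuracy implies

$$\mathbb E\big[(\mathbb E[u_1v_1\mid\text{data}])^2\big]\ge0.8^2.\tag{13}$$

Condition on the query counts $N_e$, and apply Fact A.4 to the complete bipartite graph of rows and columns. The edge $e$ is a Gaussian channel with mutual information at most $N_eM_e^2/(2\sigma^2)$. By Pinsker's inequality, its retention probability is at most $N_eM_e^2/\sigma^2$.

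There are at most $n^{l-1}$ simple paths with $l$ edges from row $1$ to column $1$. Along each such path, $\prod_eM_e^2=t^4\gamma^{2l}$ and $\mathbb E\prod_eN_e\le(N/n^2)^l$. A union bound over paths bounds the left side of (13) by

$$\frac{t^4}n\sum_{l\ge1}\Big(\frac{N\gamma^2}{n\sigma^2}\Big)^l .$$

If $N\le n\sigma^2/(2\gamma^2)$, this is at most $\rho^2/(4n)\le1/4$, contradicting (13). ∎
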